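\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[in]{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\let\epsilon\varepsilon
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The Exponents of Approximate High-arity Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

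\begin{abstract}
An approximate $k$-ary sample compression scheme keeps $s$ points from each side of a labeled $k$-dimensional grid and recovers
most of the labels. We ask how fast the optimal error can decay with $s$, and we find all possible exponents. For $k\geq4$ they
form the set
\[
  \{0,1\}\cup\left[\frac{k-1}{k-2},\,k-2\right]\cup\{k-1,\infty\},
\]
and for $k\leq3$ they are $0,\ldots,k-1$ and $\infty$. The gaps come from a boosting theorem: if a class has bounded VC
dimension on $j$-dimensional slices, then its error is $O(s^{-(k-1)/(k-j)})$. Error-correcting codes show that this is tight.
\end{abstract}

\section{Introduction}

Suppose that a set from a family $\cH$ of subsets of $X_1\times\cdots\times X_k$ labels a large finite grid. We may keep $s$
points from each side of the grid, the labels on the subgrid that they span, and a finite header. What fraction of the labels
must be lost? Call the worst-case answer $D_\cH(s)$, the \emph{distortion} of $\cH$.

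For $k=1$ there are only two behaviors. If the VC dimension is infinite, the distortion is bounded away from zero. If it is
finite, the distortion vanishes for large $s$, by a theorem of Moran and Yehudayoff~\cite{MY16}. In higher arity, the closest
earlier results are the following.
\begin{itemize}
\item Livni--Mansour~\cite{LM19} and Coregliano--Malliaris~\cite{CM24} showed that uniform convergence and PAC learnability
  under product measures are governed by the VC dimension of $\cH$ on axis-parallel lines.
\item Coregliano--Opich~\cite{CO26} defined high-arity sample compression schemes and proved that non-trivial ones yield
  high-arity PAC learners. They also observed, following David--Moran--Yehudayoff~\cite{DMY16}, that approximate
  compressibility is equivalent to high-arity PAC learnability. To compress, one runs a learner on a random subsample.
\item Holzman--Moran--Shlimovich~\cite{HMS26} extended uniform estimation beyond product measures. For product measures they
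  record a sample bound of order $\epsilon^{-2}$, which gives $D_\cH(s)=O(s^{-1/2})$ for every learnable class.
\end{itemize}
Learning bounds cannot take this argument below $1/s$. If $\cH$ has at least three members, then on some line two of them agree
at one point and disagree at another. Giving these points masses $1-1/(2s)$ and $1/(2s)$ forces expected error $\Omega(1/s)$ on
every learner. A compressor, however, chooses its subsample, and one may ask how much this freedom is worth.

In this work we answer that question. Let the \emph{depth} of $\cH$ be the largest $j$ such that the restrictions of $\cH$ to
$j$-dimensional axis-parallel slices have uniformly bounded VC dimension. Thus positive depth corresponds to high-arity
learnability, and depth $k$ to classical learnability. For a class of depth $j\in\{1,\ldots,k-1\}$ we prove
(Theorem~\ref{thm:bounds})
\begin{equation}\label{eq:main}
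  \Omega\bigl(s^{-j}\bigr)\;\leq\; D_\cH(s)\;\leq\; O\bigl(s^{-(k-1)/(k-j)}\bigr),
\end{equation}
and we show that both bounds, and every power of $s$ between them, are attained up to constant factors
(Theorem~\ref{thm:examples}). This gives the set of exponents in the abstract (Theorem~\ref{thm:spectrum}). For example, the
possible exponents are
\[
  \{0,1,2,\infty\}\quad\text{for }k=3,\qquad\qquad
  \{0,1\}\cup[3/2,2]\cup\{3,\infty\}\quad\text{for }k=4.
\]
In particular, for $k\geq2$ the distortion is $o(1/s)$ exactly when the VC dimension is bounded on \emph{planes}, and the gain
over $1/s$ is then at least a fixed power of $s$. The lower bounds allow arbitrary finite headers, even ones that grow with the
sample. The upper bounds use $O(s\log s)$ header bits. The exponents are the same in the non-partite setting
(Theorem~\ref{thm:nonpart}).

The main work is the upper bound in~\eqref{eq:main}. The scheme draws $O(n)$ \emph{coarse} points and $O(n^{k-j})$ \emph{fine}
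points from each side. It stores the fine grid, and it stores exactly each of the $O(n^{k-j})$ slices of dimension $j$ that pass
through coarse points. All other labels are predicted recursively. At each step the available labels are themselves predictions,
they come from $j$ different sources, and the number of mistakes among them is unknown. Lemma~\ref{lem:copies} handles this at
the cost of a constant factor.

\subsection{Other related work}

We use the compression theorem of~\cite{MY16} and the one-inclusion predictor of Haussler--Littlestone--Warmuth~\cite{HLW94} as
black boxes. The recent near-quadratic compression bound~\cite{CGJ26} would affect only our constants. Lemma~\ref{lem:stable} is
a leave-one-out form of the theorem of Hanneke--Karbasi--Mahmoody--Mehalel--Moran~\cite{HKMMM22} on targeted data poisoning, and
it uses the same idea of voting over subsamples. Replacing one coordinate at a time by a sampled one is the usual method in
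high-arity learning, and combining coarse and fine resolutions is reminiscent of sparse grids~\cite{Smo63}.

Our use of Ramsey's Theorem is a finite version of the alternation argument for indiscernible sequences in model theory. The
examples with intermediate exponents follow the idea of Blei--K\"orner~\cite{BK84}, who used random sets to realize fractional
combinatorial dimensions. Finally, depth differs from the hierarchy of higher-arity VC dimensions studied by
Chernikov--Towsner~\cite{CT20}. That hierarchy forbids shattered \emph{boxes}, which weakens the condition on lines, whereas
depth strengthens it.

\subsection{General notation}

We write $\NN_+$ for the positive integers, $\NN=\NN_+\cup\{0\}$ and $[n]=\{1,\ldots,n\}$. Sets are identified with their
indicator functions. The Hamming distance is denoted by $\dist$, and the projection onto coordinate $i$ by $\pi_i$. Asymptotic
notation refers to $s\to\infty$ or $n\to\infty$, with the arity and the class fixed. Distortion involves only finite samples, so
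we impose no measurability conditions on schemes. Those of~\cite{CO26} hold automatically on countable domains, where all the
classes that we construct live.

\section{Partite setting}

We work with binary labels and the $0/1$-loss. Other finite label sets are treated in Section~\ref{subsec:labels}.

\begin{definition}[Samples and slices]
Let $X_1,\ldots,X_k$ be non-empty sets, let $X=\prod_iX_i$, and let $\cH\subseteq\{0,1\}^X$ be non-empty. We call $\cH$ a
\emph{$k$-partite class}.
\begin{enumerate}
\item A \emph{sample of size $m\in\NN_+$} is an element $x\in\prod_iX_i^m$. A hypothesis $F$ labels each of its $m^k$ index
  tuples by the value of $F$ at the corresponding point. Let $\mu_i^x$ be the empirical measure of $x_i$ and let
  $\mu^x=\bigotimes_i\mu^x_i$. The \emph{empirical loss} of $G\in\{0,1\}^X$ is $\mu^x(\{z\mid G(z)\neq F(z)\})$.
\item A \emph{$j$-slice} is a subset of $X$ obtained by fixing the values of $k-j$ coordinates. We let $d_j(\cH)$ be the
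  supremum of the sizes of the finite sets that are shattered by $\cH$ and contained in a $j$-slice.
\item The \emph{depth} of $\cH$ is the largest $j\in\{0,\ldots,k\}$ with $d_j(\cH)<\infty$.
\end{enumerate}
\end{definition}

The schemes in the next definition are those of~\cite{CO26}.

\begin{definition}[Schemes and distortion]
Let $\cH$ be a $k$-partite class.
\begin{enumerate}
\item Given a labeled sample of size $m$, a \emph{selection scheme} chooses an ordered list of $s_m$ distinct indices in each
  part and a header in a finite set $[h_m]$. A reconstruction map $\rho_m$ receives the selected points, the $s_m^k$ labels that
  they span and the header, and returns an element of $\{0,1\}^X$.
\item For $s\in\NN_+$, the \emph{distortion} $D_\cH(s)$ is the infimum of those $\epsilon\geq0$ for which some scheme with
  $\sup_ms_m\leq s$ has empirical loss at most $\epsilon$ on every sample labeled by a member of $\cH$.
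\item The \emph{compression exponent} of $\cH$ is
  \[
    \alpha(\cH)=\liminf_{s\to\infty}\frac{\ln(1/D_\cH(s))}{\ln s}\in[0,\infty].
  \]
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:conv}
When building a scheme, we may assume that the compressor knows some $F\in\cH$ consistent with the labels, since it can fix one.
We may also let it select lists of at most $s$ sample points with repetitions. It pads the set of indices used to size
$\min\{s,m\}$ and describes the lists with $O(s\log(s+1))$ header bits.

For lower bounds, we absorb the selected labels into the header. A scheme with $\sup_ms_m\leq s$ and loss at most $\epsilon$ then
gives, for each $m$, a \emph{finite} family $\cR_m$ of maps $\rho\colon\prod_iX_i^s\to\{0,1\}^X$ with the following property. For
every sample $x$ of size $m$ and every $F\in\cH$, there are $\rho\in\cR_m$ and $p\in\prod_i(\supp\mu^x_i)^s$ such that $\rho(p)$
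has empirical loss at most $\epsilon$.
\end{remark}

We begin with the lower bounds. They rest on the fact that a finite header cannot always separate two unselected points.

\begin{lemma}\label{lem:ramsey}
For all $r,h,M\in\NN_+$ there is $N\in\NN_+$ with the following property. For any $g_1,\ldots,g_h\colon[N]^r\times[N]\to\{0,1\}$,
there is a set $T=\{t_1,t_1',\ldots,t_M,t_M'\}\subseteq[N]$ of size $2M$ such that $g_\eta(p,t_w)=g_\eta(p,t'_w)$ whenever
$\eta\in[h]$, $w\in[M]$, and $p\in T^r$ has no entry in $\{t_w,t_w'\}$.
\end{lemma}

\begin{proof}
Color each set $\{a_1<\cdots<a_{r+1}\}\subseteq[N]$ by the list of values $g_\eta(a_{\varphi(1)},\ldots,a_{\varphi(r+1)})$, over
all $\eta$ and all $\varphi\colon[r+1]\to[r+1]$. For large $N$, Ramsey's Theorem gives a homogeneous set of size $2M+r$. Let $T$
consist of its $2M$ smallest elements. The entries of any tuple in $T^{r+1}$ form an initial segment of some $(r+1)$-subset of
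the homogeneous set. Hence the value of $g_\eta$ on such a tuple depends only on its order type. Now split $T$ into pairs of
consecutive elements.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\cH$ be a $k$-partite class and let $s\in\NN_+$.
\begin{enumerate}
\item\label{it:diag} If $0\leq j<k$ and $d_{j+1}(\cH)=\infty$, then $D_\cH(s)\geq\frac14(4ks)^{-j}$.
\item\label{it:perm} Suppose that every $X_i$ is $\NN_+$ and that $\cH$ is invariant under permutations of $X_1$. Suppose also
  that $\cH$ contains a finite set $F\subseteq\NN_+\times[n]^{k-1}$ of at least $2s$ points with pairwise distinct first
  coordinates. Then $D_\cH(s)\geq\frac14n^{-(k-1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a scheme with $\sup_ms_m\leq s$, and take the families $\cR_m$ of Remark~\ref{rem:conv}.

For~\ref{it:diag}, let $M=2ks$ and $m=2M$, and take $N$ from Lemma~\ref{lem:ramsey} with $r=ks$ and $h=|\cR_m|$. Let
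$\{z^1,\ldots,z^N\}$ be a shattered set of size $N$ in a $(j+1)$-slice, and let $J$ be the set of free coordinates of that slice.
Apply the lemma to the functions
\[
  g_\rho(p,t)=\rho\Bigl(\bigl(z_i^{p_{i,v}}\bigr)_{i\in[k],v\in[s]}\Bigr)(z^t)\qquad(\rho\in\cR_m).
\]
Take the sample $x_i=(z_i^t)_{t\in T}$, labeled by some $F\in\cH$ with $F(z^{t_w})\neq F(z^{t_w'})$ for all $w$. The selected
indices miss at least $M-ks=m/4$ of the pairs. Each missed pair contains a $t$ for which $z^t$ is mislabeled. This $t$ accounts
for the $m^{k-j-1}$ index tuples whose entries in $J$ all equal $t$. The loss is therefore at least $\frac14m^{-j}$.

For~\ref{it:perm}, let $M=|F|$ and $m=2Mn$. Apply the lemma with $r=s$ to the finitely many functions
\[
  g_{\rho,q,b}(p,t)=\rho(p,q)(t,b)\qquad\bigl(\rho\in\cR_m,\ q\in([n]^s)^{k-1},\ b\in[n]^{k-1}\bigr).
\]
By invariance, we may assume that $F=\{(t_w,b_w)\mid w\in[M]\}$. Take a sample of size $m$ whose empirical measure is uniform on
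$T\times[n]^{k-1}$. The points selected in the first part miss at least $M-s\geq M/2$ pairs. For each missed pair, the points
$(t_w,b_w)\in F$ and $(t_w',b_w)\notin F$ receive the same label. The loss is at least $(M/2)/(2Mn^{k-1})$.
\end{proof}

We turn to the upper bound, for which we need two classical results.

\begin{fact}[\cite{HLW94}]\label{fact:oig}
Let $U$ be finite and let $\cC\subseteq\{0,1\}^U$ have VC dimension at most $d$. There are maps
$O_c\colon\{0,1\}^{U\setminus\{c\}}\to\{0,1\}$, for $c\in U$, such that each $f\in\cC$ satisfies
$O_c(f|_{U\setminus\{c\}})\neq f(c)$ for at most $d$ values of $c$.
\end{fact}

\begin{fact}[\cite{MY16}]\label{fact:my}
For every $d$ there is $K(d)$ such that every binary class of VC dimension at most $d$ has a reconstruction map with the
following property. Every finite set labeled by a member of the class contains at most $K(d)$ labeled points from which, together
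with $K(d)$ suitable bits, the map returns a function that is correct on the whole set.
\end{fact}

The first step is to make the predictor of Fact~\ref{fact:oig} stable when the amount of noise is known
(compare~\cite{HKMMM22}).

\begin{lemma}\label{lem:stable}
Let $V$ be finite, let $\cC\subseteq\{0,1\}^V$ have VC dimension at most $d$, and let $u\in\NN_+$. There is a map
$Q_u\colon\cC\to\{0,1\}^V$, and for each $f\in\cC$ a set $E_u(f)\subseteq V$ of size at most $32du$, such that
\[
  Q_u(g)(c)=f(c)\qquad\text{whenever }g\in\cC,\ \dist(f,g)\leq2u\text{ and }c\notin E_u(f).
\]
\end{lemma}

\begin{proof}
For each $U\subseteq V$, fix maps $O^U_c$ as in Fact~\ref{fact:oig} for $\cC|_U$. Let $U$ be a random set that contains each
element of $V$ independently with probability $p=1/(8u)$, and put $o_c(g)=O_c^{U\cup\{c\}}(g|_{U\setminus\{c\}})$. Let $Q_u(g)(c)$
be a most likely value of $o_c(g)$, and let
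\[
  E_u(f)=\bigl\{c\in V\bigm|\PP[o_c(f)\neq f(c)]\geq1/4\bigr\}.
\]
Since $o_c(f)$ is independent of the event $c\in U$, we have
\[
  p\sum_{c\in V}\PP[o_c(f)\neq f(c)]=\sum_{c\in V}\PP[c\in U\text{ and }o_c(f)\neq f(c)]\leq d.
\]
Hence $|E_u(f)|\leq4d/p=32du$. If $\dist(f,g)\leq2u$, then $\PP[f|_U\neq g|_U]\leq1/4$. If also $c\notin E_u(f)$, it follows that
$\PP[o_c(g)\neq f(c)]<1/2$.
\end{proof}

In the next lemma there are $j$ noisy copies of a function on a $j$-dimensional grid. To predict at a cell $c$, we may read the
$a$th copy only away from the $a$th hyperplane through $c$. The amount of noise is not known.

\begin{lemma}\label{lem:copies}
Let $d,j\in\NN_+$, let $V=\prod_{a=1}^j[N_a]$, and let $\cC\subseteq\{0,1\}^V$ be non-empty with VC dimension at most $d$. Put
$V_a(c)=\{v\in V\mid v_a\neq c_a\}$. There are maps $\Phi^\cC_c\colon(\{0,1\}^V)^j\to\{0,1\}$, for $c\in V$, such that
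$\Phi^\cC_c(A_1,\ldots,A_j)$ depends only on the restrictions $A_a|_{V_a(c)}$, and
\[
  \bigl|\{c\in V\mid\Phi^\cC_c(A_1,\ldots,A_j)\neq f(c)\}\bigr|\leq130d\Bigl(2^j+\sum_{a=1}^j\dist(A_a,f)\Bigr)
\]
for all $f\in\cC$ and all $A_1,\ldots,A_j\in\{0,1\}^V$.
\end{lemma}

\begin{proof}
Fix an order on $\cC$. For $c\in V$, let $f_c$ be the first $g\in\cC$ that minimizes
\[
  \sum_{a=1}^j\bigl|\{v\in V_a(c)\mid g(v)\neq A_a(v)\}\bigr|,
\]
and let $t_c$ be the minimum. Let $u_c$ be the least power of two with $u_c\geq t_c+2^j$, and define
\[
  \Phi_c^\cC(A_1,\ldots,A_j)=Q_{u_c}(f_c)(c).
\]
This uses only the permitted restrictions.

We claim that for all $c,c'\in V$,
\begin{equation}\label{eq:close}
  \dist(f_c,f_{c'})\leq t_c+t_{c'}+2^j.
\end{equation}
Indeed, every $v$ outside the set $\prod_a\{c_a,c_a'\}$, which has at most $2^j$ elements, lies in $V_a(c)\cap V_a(c')$ for some
$a$. If $f_c(v)\neq f_{c'}(v)$, then one of these values differs from $A_a(v)$, so $v$ is counted in $t_c$ or in $t_{c'}$.

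Now let $t=\sum_a\dist(A_a,f)$, so that $t_c\leq t$ for every $c$. Choose $c^*$ with $t_{c^*}$ minimum and write $f^*=f_{c^*}$.
By~\eqref{eq:close}, we have $\dist(f_c,f^*)\leq2u_c$ for every $c$. By Lemma~\ref{lem:stable}, the prediction at $c$ equals
$f^*(c)$ unless $c\in E_{u_c}(f^*)$. Each $u_c$ is a power of two below $2(t+2^j)$, and these powers sum to less than $4(t+2^j)$.
So there are at most $128d(t+2^j)$ exceptional cells.

Finally, every $v\neq c^*$ lies in some $V_a(c^*)$, so $\dist(f^*,f)\leq t_{c^*}+t+1\leq2t+1$. Adding the two bounds proves the
lemma.
\end{proof}

We can now build the scheme.

\begin{proposition}\label{prop:upper}
Let $1\leq j<k$ and $d\in\NN_+$. There is $C=C(k,d)$ such that for every $k$-partite class $\cH$ with $d_j(\cH)\leq d$ and every
$n\in\NN_+$, there is a scheme with
\[
  s_m\leq Cn^{k-j}\qquad\text{and}\qquad\ln h_m\leq Cn^{k-j}\ln(n+1)\qquad\text{for all }m,
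\]
whose loss on every sample labeled by a member of $\cH$ is at most $Cn^{-(k-1)}$.
\end{proposition}

\begin{proof}
Fix a sample $x$ labeled by $F\in\cH$, and write $\mu_i=\mu_i^x$ and $\mu=\mu^x$. Implicit constants depend only on $k$ and $d$.
Set
\[
  N_1=n^{k-j},\qquad N_2=\cdots=N_j=n,\qquad V=\prod_{a=1}^j[N_a],\qquad\text{so that }|V|=n^{k-1}.
\]

\emph{Types.} A \emph{type} is a vector $\tau\in\{0,1,2\}^k$. The values $0,1,2$ stand for arbitrary, fine and coarse. Call
$\tau$ \emph{terminal} if it has no entry $0$ or has at least $k-j$ entries $2$. A non-terminal type has an entry $0$ and at
least $j+1$ entries that are at most $1$. For each such $\tau$ we can therefore fix distinct coordinates $i_1,\ldots,i_j$,
depending on $\tau$, with
\[
  \tau_{i_1}=0\qquad\text{and}\qquad\tau_{i_2},\ldots,\tau_{i_j}\leq1.
\]
Let $\tau^1$ be obtained from $\tau$ by raising entry $i_1$ to $1$. For $2\leq a\leq j$, let $\tau^a$ be obtained by raising
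entry $i_a$ to $2$. Every sequence of such steps reaches a terminal type within $2k$ steps.

\emph{Random data.} For each non-terminal $\tau$, draw points $y^\tau_{a,b}\sim\mu_{i_a}$ for $a\in[j]$ and $b\in[N_a]$, and draw
a uniform cell $c^\tau\in V$. All draws are independent. Let $S_i^0=\supp\mu_i$, let $S_i^1$ be the set of all points drawn from
part $i$, and let $S_i^2$ be the set of those drawn with $a\geq2$. Then
\[
  S_i^2\subseteq S_i^1\subseteq S_i^0,\qquad|S_i^1|\leq3^kn^{k-j},\qquad|S_i^2|\leq3^kn.
\]

\emph{Predictors.} We define functions $P_\tau\colon X\to\{0,1\}$ recursively. If $\tau$ is terminal, let $P_\tau=F$. Otherwise,
given $z\in X$ and $v\in V$, let $z^v$ agree with $z$ outside $\{i_1,\ldots,i_j\}$, and let
\[
  z^v_{i_a}=\begin{cases}z_{i_a},&\text{if }v_a=c^\tau_a,\\ y^\tau_{a,v_a},&\text{otherwise.}\end{cases}
\]
The points $z^v$ form a grid inside a $j$-slice, with $z$ at position $c^\tau$. Hence the class
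$\cC=\{(G(z^v))_{v\in V}\mid G\in\cH\}$ has VC dimension at most $d$. With the maps of Lemma~\ref{lem:copies} fixed in advance
for all such classes, define
\begin{equation}\label{eq:rec}
  P_\tau(z)=\Phi^\cC_{c^\tau}(A_1,\ldots,A_j),\qquad\text{where }A_a(v)=P_{\tau^a}(z^v).
\end{equation}

\emph{Error.} Let $z\sim\mu$ be independent of the random data, and put $\epsilon_\tau=\PP[P_\tau(z)\neq F(z)]$. This is zero for
terminal types, so let $\tau$ be non-terminal. The functions $P_{\tau^a}$ use only data of types that are coordinatewise at least
$\tau^a$. They are thus jointly independent of $z$ and the data of $\tau$. Moreover, replacing $y^\tau_{a,c^\tau_a}$ by $z_{i_a}$
leaves independent i.i.d.\ lists, whatever the value of $c^\tau$. This has two consequences.
\begin{itemize}
\item Conditionally on the grid $(z^v)_{v\in V}$ and on the functions $P_{\tau^a}$, the cell $c^\tau$ is uniform in $V$.
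\item Each $z^v$ has law $\mu$ and is independent of the functions $P_{\tau^a}$.
\end{itemize}
Put $f(v)=F(z^v)$, so that $f\in\cC$ and $f(c^\tau)=F(z)$. By the second consequence, $\dist(A_a,f)$ has expectation
$|V|\epsilon_{\tau^a}$. By the first consequence and Lemma~\ref{lem:copies},
\[
  \epsilon_\tau\leq130d\Bigl(\frac{2^j}{n^{k-1}}+\sum_{a=1}^j\epsilon_{\tau^a}\Bigr).
\]
The recursion has depth at most $2k$, so the all-zero type satisfies $\epsilon_{\mathbf0}=O(n^{-(k-1)})$. The compressor fixes an
outcome of the random data for which $P_{\mathbf0}$ has empirical loss at most $\epsilon_{\mathbf0}$.

\emph{Compression.} For every $j$-slice of $X$, fix in advance a reconstruction map from Fact~\ref{fact:my} for the restriction
of $\cH$ to that slice. Call a $j$-slice \emph{coarse} if each of its fixed coordinates $i$ has its value in $S_i^2$. There are
at most $\binom kj(3^kn)^{k-j}$ coarse slices. For each of them, the compressor finds at most $K(d)$ points and $K(d)$ bits that
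encode $F$ on the intersection of the slice with $\prod_iS_i^0$.

It selects all coordinates of these points, together with the sets $S_i^1$. The header records the bits, the cells $c^\tau$, and
pointers that identify the points $y^\tau_{a,b}$ and the points used for each coarse slice. This takes $O(n^{k-j})$ points per
part and $O(n^{k-j}\ln(n+1))$ bits.

\emph{Reconstruction.} Call $z$ \emph{$\tau$-admissible} if $z_i\in S_i^{\tau_i}$ for all $i$. We show by downward induction on
$\tau$ that the reconstructor can compute $P_\tau(z)$ for every $\tau$-admissible $z$.

If $\tau$ has no entry $0$, then $F(z)$ is one of the selected labels. If $\tau$ has at least $k-j$ entries $2$, then $z$ is a
sample point in a coarse slice, and the encoding of that slice gives $F(z)$.

Suppose that $\tau$ is non-terminal. From $z$ and the stored data, the reconstructor knows all the points $z^v$, and hence it
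knows $\cC$. To evaluate~\eqref{eq:rec}, it needs $P_{\tau^a}(z^v)$ only when $v_a\neq c^\tau_a$. Every $z^v$ is
$\tau$-admissible, because coordinates were changed only where $\tau_i\leq1$, and only to values in $S_i^1$. If
$v_a\neq c_a^\tau$, then in addition $z^v_{i_a}=y^\tau_{a,v_a}$, which lies in $S^1_{i_a}$ for $a=1$ and in $S^2_{i_a}$ for
$a\geq2$. So $z^v$ is $\tau^a$-admissible, and the induction hypothesis applies.

This procedure never refers to the sets $S_i^0$. Started at type $\mathbf0$, it returns a value for every $z\in X$, since the
slice reconstructions are defined on whole slices. The resulting function agrees with $P_{\mathbf0}$ on
$\prod_iS_i^0=\supp\mu$, so it has the same empirical loss.
\end{proof}

\begin{theorem}\label{thm:bounds}
Let $\cH$ be a $k$-partite class of depth $j$.
\begin{enumerate}
\item If $j=0$, then $D_\cH(s)\geq1/4$ for every $s$.
\item If $1\leq j<k$, then $\frac14(4ks)^{-j}\leq D_\cH(s)\leq Cs^{-(k-1)/(k-j)}$ for every $s$, where $C$ depends only on $k$
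  and $d_j(\cH)$.
\item If $j=k$, then $D_\cH(s)=0$ for all large $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Proposition~\ref{prop:lower}\ref{it:diag}. For the upper bound in~(ii), apply Proposition~\ref{prop:upper}
with the largest $n$ whose bound on the selection size is at most $s$. If there is no such $n$, use $D_\cH(s)\leq1$. For~(iii),
select the coordinates of the points given by Fact~\ref{fact:my}.
\end{proof}

This is a boosting statement. If $1\leq j<k$ and $D_\cH(s_0)<\frac14(4ks_0)^{-(j-1)}$ for a single $s_0$, then the depth is at
least $j$, so $D_\cH(s)=O(s^{-(k-1)/(k-j)})$.

Our next goal is to realize every exponent that Theorem~\ref{thm:bounds} permits. The two endpoints have explicit examples. For
the exponents strictly between them, we use sets all of whose subsets have large projections.

\begin{definition}[Expanding sets]\label{def:exp}
Let $2\leq j\leq k-2$ and $\frac{k-1}{k-j}<\alpha<j$. Put $\beta=(k-1)/\alpha$, so that $1<\beta<k-j$. Fix $\zeta\in(0,1/2)$
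small enough that
\begin{equation}\label{eq:zeta}
  \alpha\leq j-\zeta\qquad\text{and}\qquad\xi\cdot(k-j-\zeta)\geq\beta,\qquad\text{where }\xi=\frac{1-\zeta}{1+\zeta}.
\end{equation}
Let $\Lambda$ be the set of vectors obtained by permuting the entries of $(0,1-\zeta,1+\zeta,1,\ldots,1)\in\RR^k$. A finite set
$F\subseteq\NN_+^k$ is \emph{$(\delta,B)$-expanding} if it has at most $B$ points in each $j$-slice and
\begin{equation}\label{eq:exp}
  \prod_{l=1}^k|\pi_l(E)|^{\theta_l}\geq\delta|E|^\alpha\qquad\text{for all non-empty }E\subseteq F\text{ and all }\theta\in\Lambda.
\end{equation}
\end{definition}

The parameter $\zeta$ is there to avoid logarithmic losses in Lemma~\ref{lem:count}. We keep the notation of
Definition~\ref{def:exp} in the next two lemmas.

\begin{lemma}\label{lem:random}
There are $\delta\in(0,1)$ and $B\in\NN_+$ such that, for all large $n$, the set $\NN_+\times[n]^{k-1}$ has a
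$(\delta,B)$-expanding subset of $\lfloor n^\beta\rfloor$ points with pairwise distinct first coordinates.
\end{lemma}

\begin{proof}
Let $M=\lfloor n^\beta\rfloor$, and draw $w^1,\ldots,w^M\in[n]^k$ uniformly and independently. We show that, with positive
probability, both conditions hold when points are counted by their indices. Replacing the first coordinate of $w^t$ by $t$ then
gives the required set, since this neither shrinks a projection nor increases the largest number of points in a $j$-slice.

The probability that some $B+1$ of the points lie in a common $j$-slice is at most $2^kn^{\beta(B+1)-(k-j)B}$. As $\beta<k-j$, we
can fix $B$ so that this tends to zero.

For~\eqref{eq:exp}, write $\delta=\zeta^k\delta_0$ with $\delta_0\in(0,1)$ to be chosen. Fix $\theta\in\Lambda$, a set of
$r\geq1$ indices, and positive integers $b_1,\ldots,b_k\leq\min\{r,n\}$ with $\prod_lb_l^{\theta_l}<\delta r^\alpha$. We bound
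the probability that these $r$ points take exactly $b_l$ values in coordinate $l$ for every $l$. Split the support of $\theta$
into
\[
  L=\{l\mid\theta_l>0,\ b_l\geq\zeta r\},\qquad L'=\{l\mid\theta_l>0,\ b_l<\zeta r\},
\]
and write $\theta(L)$ and $\theta(L')$ for the corresponding sums of entries, which add up to $k-1$. Then
\begin{equation}\label{eq:small}
  1\leq\prod_{l\in L'}b_l^{\theta_l}<\delta_0\,r^{\alpha-\theta(L)}.
\end{equation}
In particular $\theta(L)<\alpha\leq j-\zeta$. Since $\theta(L)$ differs from $|L|$ by at most $\zeta$, we get $|L|\leq j-1$, and
hence $\theta(L')\geq k-j-\zeta$.

Put $\gamma=\theta(L')/\beta=\alpha-\theta(L)/\beta$. Then $\gamma\geq\alpha-\theta(L)$ because $\beta>1$, and $\xi\gamma\geq1$
by~\eqref{eq:zeta}. So~\eqref{eq:small} gives
\[
  \prod_{l\in L'}(b_l/n)^{\theta_l}\leq\delta_0\,(r/n^\beta)^\gamma.
\]
For $l\in L'$ we have $r-b_l\geq(1-\zeta)r\geq\xi\theta_lr$. The probability of seeing exactly $b_l$ values in coordinate $l$ is
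therefore at most
\[
  \binom n{b_l}(b_l/n)^r\leq e^r(b_l/n)^{r-b_l}\leq e^r(b_l/n)^{\xi\theta_lr}.
\]
The coordinates are independent and $r\leq n^\beta$, so the probability that we are bounding is at most
\[
  e^{kr}\bigl(\delta_0(r/n^\beta)^\gamma\bigr)^{\xi r}\leq\bigl(e^k\delta_0^\xi\,r/n^\beta\bigr)^r.
\]
There are at most $(en^\beta/r)^r$ index sets of size $r$, at most $r^k\leq2^{kr}$ vectors $b$, and at most $k^3$ vectors
$\theta$. Thus~\eqref{eq:exp} fails with probability at most $k^3\sum_{r\geq1}(2^ke^{k+1}\delta_0^\xi)^r$. This is below $1/2$
for a small enough $\delta_0$ that does not depend on $n$.
\end{proof}

\begin{lemma}\label{lem:count}
For all $\delta>0$ and $B\in\NN_+$, the class of all $(\delta,B)$-expanding sets has distortion $O(s^{-\alpha})$.
\end{lemma}

\begin{proof}
Let $F$ be $(\delta,B)$-expanding, and let $\mu_1,\ldots,\mu_k$ be the empirical measures of a sample. For $i\in[k]$ and $w\in F$,
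put $\omega_i(w)=\prod_{l\neq i}\mu_l(w_l)$. We first show that
\begin{equation}\label{eq:weak}
  |\{w\in F\mid\omega_i(w)\geq\lambda\}|\leq C\lambda^{-1/\alpha}\qquad(0<\lambda\leq1),
\end{equation}
where $C$ depends on neither $F$ nor the sample.

For $u\in\NN^{[k]\setminus\{i\}}$, let $E_u$ be the set of $w\in F$ with $2^{-u_l-1}<\mu_l(w_l)\leq2^{-u_l}$ for all $l\neq i$.
Then $|\pi_l(E_u)|\leq2^{u_l+1}$. Write $\sigma=\sum_lu_l$ and $q=\max_lu_l-\min_lu_l$. Choose $\theta\in\Lambda$ with entry $0$ at
$i$, entry $1+\zeta$ where $u$ is smallest, and entry $1-\zeta$ at another coordinate where $u$ is largest. By~\eqref{eq:exp},
\[
  \delta|E_u|^\alpha\leq2^{k-1+\sigma-\zeta q}.
\]
At most $(q+1)^{k-1}$ vectors $u$ have given values of $\sigma$ and $q$, and only those with $\sigma\leq\log_2(1/\lambda)$
contribute to~\eqref{eq:weak}. Since $\sum_q(q+1)^{k-1}2^{-\zeta q/\alpha}$ converges, summing over $q$ and then over $\sigma$
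proves~\eqref{eq:weak}.

Now select in each part every point of mass at least $1/s$. Also select the coordinates of every $w\in F$ of positive mass with
$\max_i\omega_i(w)\geq s^{-\alpha}$. By~\eqref{eq:weak}, this takes at most $(1+kC)s$ points per part. The reconstructor returns
the set of positively labeled points of the selected subgrid.

The only mistakes are missed points of $F$. If $w\in F$ has positive mass and is missed, then for some $i$ we have both
$\mu_i(w_i)<1/s$ and $\omega_i(w)<s^{-\alpha}$. Grouping the values of $\omega_i$ dyadically and using~\eqref{eq:weak}, we bound
the loss by
\[
  \frac ks\sum_{t\geq0}2^{-t}s^{-\alpha}\cdot C\bigl(2^{-t-1}s^{-\alpha}\bigr)^{-1/\alpha}
  =kCs^{-\alpha}\sum_{t\geq0}2^{-t+(t+1)/\alpha}.
\]
The series converges because $\alpha>1$.
\end{proof}

\begin{theorem}\label{thm:examples}
Let $1\leq j<k$ and $\frac{k-1}{k-j}\leq\alpha\leq j$. There is a class $\cH$ of finite subsets of $\NN_+^k$ with depth $j$ and
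$D_\cH(s)=\Theta(s^{-\alpha})$. For $\alpha=\frac{k-1}{k-j}$, one can take the class of all finite codes of minimum distance at
least $j+1$.
\end{theorem}

\begin{proof}
Let $\Delta=\{(t,\ldots,t,1,\ldots,1)\mid t\in\NN_+\}$, where $t$ is repeated $j+1$ times. This set lies in a $(j+1)$-slice and
meets each $j$-slice at most once. Each of the three classes below contains all finite subsets of $\Delta$, and its members have a
bounded number of points in each $j$-slice. So each has depth exactly $j$.

\emph{The case $\alpha=j$.} Let $\cH$ consist of the finite subsets of $\Delta$. The lower bound is in Theorem~\ref{thm:bounds}.
For the upper bound, call $t$ heavy if $\mu_i^x(t)\geq1/s$ for some $i\leq j+1$. Select the point $1$ and the at most $(j+1)s$
heavy points in every part where they occur, and return the positively labeled selected points. The loss is at most
\[
  \sum_{t\text{ not heavy}}\ \prod_{i=1}^{j+1}\mu^x_i(t)\leq s^{-j}\sum_t\mu^x_1(t)=s^{-j}.
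\]

\emph{The case $\alpha=\frac{k-1}{k-j}$.} Let $\cH$ consist of the finite sets in which any two points differ in at least $j+1$
coordinates. The upper bound is in Theorem~\ref{thm:bounds}. By Bertrand's Postulate there is a prime $n\geq k$ with
$n^{k-j}\geq2s$ and $n=O(s^{1/(k-j)})$. Evaluate all polynomials of degree less than $k-j$ over $\mathbb F_n$ at $k$ distinct
points. This gives a Reed--Solomon code of $n^{k-j}$ words in $[n]^k$ with minimum distance at least $j+1$. Replacing the first
coordinates by pairwise distinct integers does not decrease distances. So Proposition~\ref{prop:lower}\ref{it:perm} gives
$D_\cH(s)\geq\frac14n^{-(k-1)}=\Omega(s^{-\alpha})$.

\emph{The case $\frac{k-1}{k-j}<\alpha<j$.} Here necessarily $2\leq j\leq k-2$. Take $\delta$ and $B$ from
Lemma~\ref{lem:random}, and let $\cH$ consist of all $(\delta,B)$-expanding sets. Finite subsets of $\Delta$ belong to $\cH$,
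because any $j+1$ entries of a vector in $\Lambda$ sum to at least $j-\zeta\geq\alpha$. The upper bound is
Lemma~\ref{lem:count}. For the lower bound, note that $\cH$ is invariant under permutations of the first part. Choose
$n=O(s^{1/\beta})$ large enough for Lemma~\ref{lem:random} and with $\lfloor n^\beta\rfloor\geq2s$. Then
Proposition~\ref{prop:lower}\ref{it:perm} gives $D_\cH(s)\geq\frac14n^{-(k-1)}=\Omega(s^{-\alpha})$.
\end{proof}

\begin{theorem}\label{thm:spectrum}
The set of compression exponents of $k$-partite classes is $\{0,\ldots,k-1\}\cup\{\infty\}$ if $k\leq3$, and is
\[
  \{0,1\}\cup\left[\frac{k-1}{k-2},\,k-2\right]\cup\{k-1,\infty\}
\]
if $k\geq4$. Every finite exponent $\alpha$ in this set is attained by a class on $\NN_+^k$ with $D_\cH(s)=\Theta(s^{-\alpha})$.
Moreover, every class whose exponent $\alpha$ is $0$, $1$ or $k-1$ has $D_\cH(s)=\Theta(s^{-\alpha})$, and every class with
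infinite exponent has $D_\cH(s)=0$ for all large $s$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bounds}, depths $0$ and $k$ give exponents $0$ and $\infty$. They are realized by the class of all finite
sets and by a class with one member. By Theorems~\ref{thm:bounds} and~\ref{thm:examples}, the exponents of the classes of depth
$j\in[k-1]$ form exactly the interval $I_j=[\frac{k-1}{k-j},j]$.

We have $I_1=\{1\}$ and $I_{k-1}=\{k-1\}$. For $2\leq j\leq k-3$, both $j$ and $k-1-j$ are at least $2$, so $j(k-1-j)\geq k-1$.
This says that $I_j$ meets $I_{j+1}$. Hence $I_2\cup\cdots\cup I_{k-2}=[\frac{k-1}{k-2},k-2]$ for $k\geq4$.

Finally, each of the exponents $0$, $1$, $k-1$ and $\infty$ that occurs determines the depth, and at these depths the bounds of
Theorem~\ref{thm:bounds} match.
\end{proof}

For instance, when $k\geq2$ the convex subsets of $\RR^k$ have depth $1$, since they cut lines in intervals and shatter finite
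subsets of a circle. Their distortion is therefore $\Theta(1/s)$ in every dimension $k\geq2$.

\section{Non-partite setting}

In the non-partite setting, all coordinates come from one list of points and only injective index tuples are labeled. The results
carry over by a direct comparison.

\begin{definition}[Non-partite distortion]
Let $Z$ be a non-empty set and let $\cH\subseteq\{0,1\}^{Z^k}$ be non-empty.
\begin{enumerate}
\item A \emph{sample of size $m\geq k$} is an element $x\in Z^m$. A hypothesis $F$ labels each injective tuple
  $(v_1,\ldots,v_k)\in[m]^k$ by $F(x_{v_1},\ldots,x_{v_k})$. The \emph{empirical loss} of $G$ is the fraction of $k$-subsets of
  $[m]$ that have at least one ordering mislabeled by $G$.
\item A \emph{selection scheme} keeps an ordered list of $s_m$ distinct indices and a header in $[h_m]$. It reconstructs an
  element of $\{0,1\}^{Z^k}$ from the labeled subsample and the header. We define $D^{\mathrm{np}}_\cH(s)$ from these schemes
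  as before.
\end{enumerate}
\end{definition}

This is the setting of~\cite{CO26} with the $0/1$-loss, for which their order choices play no role. We continue to write $D_\cH$
for the distortion of $\cH$ as a $k$-partite class with $X_1=\cdots=X_k=Z$.

\begin{theorem}\label{thm:nonpart}
For every non-empty $\cH\subseteq\{0,1\}^{Z^k}$ and every $s\in\NN_+$,
\[
  D_\cH(s)\leq e^kD_\cH^{\mathrm{np}}(s)\qquad\text{and}\qquad D_\cH^{\mathrm{np}}(ks)\leq k^kD_\cH(s).
\]
Consequently, Theorems~\ref{thm:bounds}, \ref{thm:examples} and~\ref{thm:spectrum} hold for $D^{\mathrm{np}}_\cH$, with different
constants.
\end{theorem}

\begin{proof}
In each direction, the compressor fixes a consistent $F\in\cH$ and simulates a scheme of the other kind, of loss at most
$\epsilon$, on an auxiliary sample labeled by $F$. The new header stores the simulated header, the labels of the simulated
subsample, and pointers to its points.

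Given a partite sample of size $m$, concatenate its parts into a non-partite sample of size $km$. The simulated scheme selects at
most $s$ points from each part. Distinct mislabeled partite index tuples give distinct mislabeled $k$-subsets of $[km]$. So there
are at most $\epsilon\binom{km}k\leq\epsilon e^km^k$ of them.

Given a non-partite sample $x$ of size $m\geq k$, use the partite sample $(x,\ldots,x)$ and keep all of the at most $ks$ selected
indices. Each mislabeled $k$-subset gives its own mislabeled index tuple. So there are at most
$\epsilon m^k\leq\epsilon k^k\binom mk$ of them.

The consequences follow because both distortions are non-increasing in $s$, and all our examples are classes on $\NN_+^k$.
\end{proof}

\section{Discussion and final remarks}

\subsection{What about more labels?}\label{subsec:labels}

Let $Y$ be finite and let $\cH\subseteq Y^X$. For $y\in Y$, let $\cH_y=\{F^{-1}(y)\mid F\in\cH\}$. For the $0/1$-loss we have
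\[
  \max_{y\in Y}D_{\cH_y}(s)\leq D_\cH(s)\qquad\text{and}\qquad D_\cH(|Y|s)\leq\sum_{y\in Y}D_{\cH_y}(s).
\]
For the first inequality, compress some $F\in\cH$ that induces the given binary labels, and put its selected labels in the header.
For the second, compress each $F^{-1}(y)$ separately, and at each point output a label whose reconstructed set contains that
point, if there is one. Hence $\alpha(\cH)=\min_y\alpha(\cH_y)$, and no new exponents appear. The same holds for every bounded
loss that vanishes on correct labels and is bounded away from zero on incorrect ones, since such a loss is within constant factors
of the $0/1$-loss.

\subsection{What remains open?}

For $k\leq3$, the depth determines the distortion of every class up to constant factors. For $k\geq4$ and depth between $2$ and
$k-2$, it determines only the interval in which the exponent lies. We do not know a combinatorial parameter that gives the
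exponent of an arbitrary class within that interval.

The scheme of Proposition~\ref{prop:upper} is also improper: its output need not belong to $\cH$. Chernikov~\cite{Che26} recently
obtained proper schemes of bounded size for VC classes. It is natural to ask whether a proper scheme can always reach the exponent
$(k-1)/(k-j)$.

\end{document}
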